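\documentclass[aps,reprint,pra,amsmath,amssymb,floatfix]{revtex4-2}

\usepackage{amsthm}
\usepackage{tabularx}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\aopt}{\boldsymbol{\alpha^*}}
\newcommand{\ahat}{\boldsymbol{\hat{\alpha}^*}}
\newcommand{\Loss}{\mathcal{L}_{\mathrm{RMSE}}}

\begin{document}

\title{An elementary error analysis of post-variational quantum neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Post-variational quantum neural networks fit a classical linear model to expectation values that can only be estimated from finitely many measurements. Huang and Rebentrost bounded the resulting increase in training loss by combining a perturbation inequality for concave functions of singular values with Wedin's perturbation theorem for pseudoinverses. In this paper, we prove their guarantee from two triangle inequalities and a calculation with one pair of singular vectors. The proof uses no perturbation theorem, compares no ranks, and applies to feature matrices of every size and rank. Further, it needs a weaker hypothesis than the original and improves the bound by twice the condition number of the feature matrix. Finally, we derive the corresponding number of measurements for feature matrices of full rank.
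\end{abstract}

\maketitle

\section{Introduction}

Barren plateaus~\citep{mcclean} can make variational quantum algorithms~\citep{cerezo} hard to train, which motivates models whose circuits are fixed and whose trainable parameters are all classical. Training then becomes a regression problem with inputs that carry shot noise. The effect of such noise on learning has been studied both when it enters through the labels~\citep{gan} and when it enters through the features~\citep{hr,lomonaco}.

For their \emph{post-variational quantum neural networks}, Huang and Rebentrost~\citep[Theorem~3]{hr} found an entrywise accuracy of the feature matrix that keeps the loss of unconstrained linear regression within $\epsilon$ of the optimum. This is the main guarantee of their error analysis, and theirs is the only published proof of it that we know. It first shows that the exact and estimated matrices have equal rank, by an inequality for concave functions of singular values~\citep{oymak,yueso}. It then applies a theorem of Wedin~\citep{wedin} to the difference of the pseudoinverses and concludes that the two vectors of regression coefficients are close.

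In our work, we use the fact that the two coefficient vectors only have to be \emph{bounded}. Each is optimal for its own matrix, and the two losses nearly agree on bounded vectors. This comparison is standard in empirical risk minimization~\citep[Lemma~4.2]{ssbd}, and Huang and Rebentrost use it themselves for regression under a norm constraint~\citep[Theorem~4]{hr}. We observe that it also settles the unconstrained problem, whose hypothesis already bounds the coefficients.

Our technical contribution is the resulting proof, in which the coefficient bound is obtained by expanding two squares. The complete argument is in Appendix~\ref{app:error} and takes only the singular value decomposition for granted. It also yields a stronger inequality, which we state as Theorem~\ref{thm:strong}.

\section{Preliminaries}

\subsection{Notations}
Feature matrices and vectors are real. We write $\|\bv\|_2$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $\|A\|_{\max}$ for the largest absolute value of an entry. If $A$ has size $d\times m$, the Cauchy--Schwarz inequality applied to each row gives
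\begin{equation}
\|A\|\le\sqrt{md}\,\|A\|_{\max}.\label{eq:max}
\end{equation}
For $A\ne0$, the least \emph{positive} singular value is $\sigma_{\min}(A)$. Given a singular value decomposition $A=\sum_i\sigma_i\bu_i\bv_i^\intercal$ with all $\sigma_i>0$, the pseudoinverse is $A^+=\sum_i\sigma_i^{-1}\bv_i\bu_i^\intercal$. Thus $AA^+A=A$ and $\|A^+\|=1/\sigma_{\min}(A)$, and the condition number $\kappa_A=\|A\|\|A^+\|$ is at least $1$.

\subsection{Problem setting}
A post-variational network~\citep{hr} encodes $d$ data points into states $\rho(\boldsymbol{x_i})$. A \texttt{(p, q)}-hybrid strategy pairs $p$ fixed circuits with $q$ measurements, producing $m=pq$ observables $\mathfrak{O}_j$ and the $d\times m$ feature matrix
\begin{equation}
Q_{ij}=\tr(\mathfrak{O}_j\rho(\boldsymbol{x_i})).
\end{equation}
For labels $\bY\in\mathbb{R}^d$, the coefficients $\boldsymbol{\alpha}\in\mathbb{R}^m$ have root-mean-square error
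\begin{equation}
\Loss(\boldsymbol{\alpha},Q)=\frac{1}{\sqrt d}\|\bY-Q\boldsymbol{\alpha}\|_2.
\end{equation}
Training has access only to an estimate $\hat Q$ of $Q$. The losses for $Q$ and $\hat Q$ are minimized, respectively, by
\begin{equation}
\aopt=Q^+\bY,\qquad \ahat=\hat Q^+\bY.
\end{equation}
As in Ref.~\citep{hr}, these are the solutions used when the minimizers are not unique. The quantity to be bounded is the excess loss on the exact features,
\begin{equation}
\Delta\Loss=\Loss(\ahat,Q)-\Loss(\aopt,Q).
\end{equation}
We take $Q$ and $\hat Q$ to be nonzero, so that $\sigma_{\min}$ is defined. We also take $\bY\ne0$, since otherwise $\Delta\Loss=0$.

\section{Error analysis of the regression layer}

\subsection{Error propagation}
We first state the guarantee with its original constants. The quantum origin of $Q$ plays no role, so the statement covers every \texttt{(p, q)}-hybrid strategy.

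\begin{theorem}[Linear regression guarantee of Huang and Rebentrost]\label{thm:main}
Suppose that $\epsilon>0$ and that the $d\times m$ matrices $Q$ and $\hat Q$ satisfy
\begin{multline*}
\|\hat Q-Q\|_{\max}<\min\bigg(\frac{\min(\sigma_{\min}(Q),\sigma_{\min}(\hat Q))}{\sqrt{\min(m,d)\,md}},\\
\frac{\epsilon}{6\sqrt m\,\|\bY\|_2\|Q\|\|Q^+\|^2}\bigg).
\end{multline*}
Then $\Delta\Loss<\epsilon$.
\end{theorem}

We obtain it by substitution into the following inequality. Both proofs are given in Appendix~\ref{app:error}.

\begin{theorem}[Guarantee without the condition number]\label{thm:strong}
If $\|\hat Q-Q\|<\sigma_{\min}(\hat Q)$, then
\begin{equation*}
\Delta\Loss\le\frac{3}{\sqrt d}\,\|\bY\|_2\,\|Q^+\|\,\|\hat Q-Q\|.
\end{equation*}
\end{theorem}

Two examples show the limits of this inequality. First, the constant $3$ cannot be lowered below $2$. For $m=d=1$, $Q=\bY=1$ and $\hat Q=1-\eta$ with $0<\eta<1/2$, the hypothesis holds and $\Delta\Loss/\eta=1/(1-\eta)$, which tends to $2$ as $\eta\to1/2$. Second, the hypothesis cannot be dropped. For
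\begin{equation}
Q=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad
\hat Q=\begin{pmatrix}1&\eta\\0&\eta\end{pmatrix},\quad
\bY=\begin{pmatrix}0\\1\end{pmatrix},\label{eq:example}
\end{equation}
we have $\aopt=0$ and $\ahat=(-1,1/\eta)^\intercal$, so that $\Delta\Loss=1-1/\sqrt2$ however small $\eta>0$ is.

\subsection{Number of measurements}
When $Q$ has full rank, enough measurements ensure the hypothesis of Theorem~\ref{thm:strong} with high probability.

\begin{proposition}[Measurements needed at full rank]\label{prop:measure}
Let $\rank(Q)=\min(m,d)$, $\epsilon>0$, $0<\delta<1$, and
\begin{equation*}
\epsilon_H=\frac{\sigma_{\min}(Q)}{\sqrt m}\min\left(\frac{1}{2\sqrt d},\frac{\epsilon}{3\|\bY\|_2}\right).
\end{equation*}
Let each $\hat Q_{ij}$ be the average of $N\ge2\epsilon_H^{-2}\ln(2md/\delta)$ independent outcomes in $[-1,1]$ with mean $Q_{ij}$. Then $\Delta\Loss<\epsilon$ with probability at least $1-\delta$.
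\end{proposition}

The proof is in Appendix~\ref{app:measure}. Ref.~\citep{hr} considers the regime $\kappa_Q\in\mathcal{O}(1)$, $\|\bY\|_2\in\mathcal{O}(\sqrt d)$ and $\|Q\|\in\Omega(\sqrt d)$. There, for full-rank $Q$ and $\epsilon\le1$, it suffices to make
\begin{equation}
mdN\in\mathcal{O}\left(\frac{m^2d}{\epsilon^2}\log\frac{2md}{\delta}\right)
\end{equation}
measurements in total. This matches the count that Ref.~\citep{hr} obtains under a norm constraint. Its unconstrained count has $m^3/\epsilon^2$ in place of $m^2/\epsilon^2$, or $m^3+m^2/\epsilon^2$ if one omits the last simplification made there.

\section{Discussion}

\begin{table*}
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}
\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\hline\hline
& Ref.~\citep[Appendix~C]{hr} & This work\\
\hline
Equality of ranks & A lemma derived from the concave singular value inequality~\citep{oymak,yueso} via the nuclear norm. & Not needed.\\
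\hline
Bound on $\|\hat Q^+-Q^+\|$ & Wedin's theorem~\citep{wedin}. & Not needed.\\
\hline
Control of $\|\hat Q^+\|$ & An absorption argument, carried out for $m,d\ge9$. & One pair of singular vectors, for all $m$ and $d$.\\
\hline
Bound on the loss & Through $\|Q\|\|\ahat-\aopt\|_2$. & Optimality of $\ahat$ and two triangle inequalities.\\
\hline
Conclusion & $\Delta\Loss<\epsilon$. & $\Delta\Loss<\epsilon/(2\kappa_Q)$.\\
\hline\hline
\end{tabularx}
\end{table*}

In this work, we show that one comparison of losses proves both the constrained and the unconstrained guarantee for post-variational linear regression. The unconstrained case needs just one more fact, namely $\|\hat Q^+\|\le2\|Q^+\|$ (Lemma~\ref{lem:norm}). Table~\ref{tab:compare} sets this route beside the original one.

The estimates themselves have classical relatives, and what we offer is the short derivation. Residual bounds that scale with $\|Q^+\|$ rather than $\|Q\|\|Q^+\|^2$ go back to Wedin~\citep{wedin} and Stewart~\citep{stewart} and are reviewed by Grcar~\citep{grcar}. Lemma~\ref{lem:norm} is a variant of Wedin's bound on the norm of a pseudoinverse under a perturbation that preserves rank~\citep{wedin}, and it also follows from Weyl's inequality for singular values~\citep[Theorem~3.3.16]{hj}. One could therefore shorten the original proof by quoting these results. Such a proof would still rest on the minimax principle or on the perturbation theory of pseudoinverses and projections, whereas ours uses neither.

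Unlike the original proof, ours does not show along the way that $\ahat$ is close to $\aopt$, which is not part of the theorem. Like the original theorem, ours concerns the training loss and does not cover noise that raises the rank of the feature matrix, as in Equation~\ref{eq:example}. Lo Monaco \emph{et al.}~\citep{lomonaco} analyze that regime statistically for quantum extreme learning machines.

\onecolumngrid
\appendix

\section{Derivation of the regression guarantee}
\label{app:error}

We begin with the bound on the pseudoinverse.

\begin{lemma}[Norm of the estimated pseudoinverse]\label{lem:norm}
If $\|\hat Q-Q\|<\sigma_{\min}(\hat Q)$, then $\|\hat Q^+\|\le2\|Q^+\|$.
\end{lemma}
\begin{proof}
Let $s=\sigma_{\min}(\hat Q)$, take unit vectors with $\hat Q\bv=s\bu$ and $\hat Q^\intercal\bu=s\bv$, and put $t=\bu^\intercal Q\bv$. By hypothesis, $\|Q\bv-s\bu\|_2<s$ and $\|Q^\intercal\bu-s\bv\|_2<s$. Squaring and cancelling $s^2$ gives
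\begin{equation}
\|Q\bv\|_2^2<2st\qquad\text{and}\qquad\|Q^\intercal\bu\|_2^2<2st.
\end{equation}
In particular, $t>0$. Since $Q=QQ^+Q$,
\begin{equation}
t=(Q^\intercal\bu)^\intercal Q^+(Q\bv)\le\|Q^\intercal\bu\|_2\,\|Q^+\|\,\|Q\bv\|_2\le2st\,\|Q^+\|.
\end{equation}
Dividing by $st$ yields $\|\hat Q^+\|=1/s\le2\|Q^+\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Write $E=\hat Q-Q$. Then
\begin{align}
\|\bY-Q\ahat\|_2
&\le\|\bY-\hat Q\ahat\|_2+\|E\ahat\|_2 &&\text{(triangle inequality)}\\
&\le\|\bY-\hat Q\aopt\|_2+\|E\ahat\|_2 &&\text{($\ahat$ is optimal for $\hat Q$)}\\
&\le\|\bY-Q\aopt\|_2+\|E\aopt\|_2+\|E\ahat\|_2 &&\text{(triangle inequality).}
\end{align}
Inserting $\aopt=Q^+\bY$ and $\ahat=\hat Q^+\bY$ in the last two terms and applying Lemma~\ref{lem:norm}, we obtain
\begin{equation*}
\sqrt d\,\Delta\Loss\le\|E\|\big(\|Q^+\|+\|\hat Q^+\|\big)\|\bY\|_2\le3\,\|E\|\,\|Q^+\|\,\|\bY\|_2.\qedhere
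\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Equation~\ref{eq:max}, the first term of the minimum ensures $\|\hat Q-Q\|<\sigma_{\min}(\hat Q)$. Theorem~\ref{thm:strong}, Equation~\ref{eq:max} and the second term then give
\begin{equation*}
\Delta\Loss\le3\sqrt m\,\|\bY\|_2\,\|Q^+\|\,\|\hat Q-Q\|_{\max}<\frac{\epsilon}{2\|Q\|\|Q^+\|}<\epsilon.\qedhere
\end{equation*}
\end{proof}

\section{Derivation of the measurement bound}
\label{app:measure}

This appendix is not needed for Theorems~\ref{thm:main} and~\ref{thm:strong}. We use Hoeffding's inequality~\citep{hoeffding}: the average of $N$ independent random variables in $[-1,1]$ differs from its mean by $\epsilon_H$ or more with probability at most $2\exp(-N\epsilon_H^2/2)$.

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
Write $E=\hat Q-Q$. As in Ref.~\citep[Proposition~1]{hr}, a union bound over the $md$ entries shows that $\|E\|_{\max}<\epsilon_H$ except with probability $2md\exp(-N\epsilon_H^2/2)\le\delta$ or less. When $\|E\|_{\max}<\epsilon_H$, Equation~\ref{eq:max} gives $\|E\|<\sigma_{\min}(Q)/2$. If $d\ge m$, then $Q$ is injective, and every unit vector $\bv\in\mathbb{R}^m$ satisfies
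\begin{equation}
\|\hat Q\bv\|_2\ge\|Q\bv\|_2-\|E\|\ge\sigma_{\min}(Q)-\|E\|>\|E\|.
\end{equation}
Hence $\sigma_{\min}(\hat Q)>\|E\|$. If $d<m$, the same argument applies to the transposes. Theorem~\ref{thm:strong} and Equation~\ref{eq:max} now give $\Delta\Loss<3\sqrt m\,\|\bY\|_2\|Q^+\|\,\epsilon_H\le\epsilon$.
\end{proof}

\twocolumngrid

\end{document}
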